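# Generalizing to log-concave diverse distributions: power laws, tilings & the limits of uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally diverse risk is the worst error of a classifier over all test distributions whose entropy is within $\gamma$ of the maximum. Uniform training is optimal for this risk, but training error $\varepsilon$ only guarantees test error of order $1/\log(1/\varepsilon)$. We ask what happens to both conclusions when the test distribution is also log-concave. We first determine the worst-case risk of uniform training within a factor of $e$, for every convex domain, dimension, entropy gap and accuracy. It is at most $e\,\varepsilon^{\theta}$, where $1/\theta-1+\log\theta=\gamma$, and no larger exponent holds in all dimensions. We then show that the optimality of uniform training depends on the shape of the domain. On the high-dimensional ball, uniform training attains the optimal exponent at every accuracy. On the cube $[0,1]^d$, it does so at accuracy $\varepsilon=k^{-d}$ if and only if $k$ is an integer. For every other $k>1$, an explicit non-uniform distribution is polynomially better.

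## 1 Introduction

A model is rarely deployed on the distribution it was trained on, and the deployment distribution is often unknown in advance. One may nevertheless expect it to be spread over the domain of interest.

Loukas, Martinkus, Wagstaff and Cho [1] formalize this expectation through the *distributionally diverse (DD) risk*, the largest error over all test distributions of high entropy. They prove that uniform training is worst-case optimal for this risk. They also bound the risk by the inverse logarithm of the uniform error. This slow rate is caused by a peculiar test distribution, which is flat except for a tall spike on the classifier's mistakes.

We rule out such spikes by requiring the test distribution to be *log-concave* as well as diverse. The resulting family includes truncated Gaussians, exponential tilts and uniform distributions on convex subpopulations. Its density ratios to the uniform distribution can still be exponentially large in the dimension. We assume nothing about the classifier or the shape of its error set.

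Section 3 shows that the inverse logarithm becomes a power law and identifies its exponent. The optimal dimension-dependent concentration inequality for log-concave densities [3] only gives a useful guarantee once $\log(1/\varepsilon)$ is of order $\sqrt d$. Our estimate is sharp within a factor of $e$ for all values of the parameters.

Section 4 then asks whether one should still train on the uniform distribution. At moderate accuracy on the cube, the answer is yes, up to a constant factor. At high accuracy, it depends on whether a small cube of volume $\varepsilon$ tiles the domain. When it does not, all nearly worst-case attacks must use a common, exponentially small region, and oversampling that region defeats them. The ball has no such exception. Appendix A discusses earlier work and the origin of the tools we use.

## 2 Log-concave diverse risk

Let $\mathcal X\subset\mathbb R^d$ be a convex body with uniform distribution $u$, and let $f^*$ be the target function. We use the zero-one loss, so a classifier $f$ with error set $\mathcal E=\{f\ne f^*\}$ has expected risk $r_{\rm exp}(f;q)=q(\mathcal E)$. All sets are Borel and all logarithms are natural.

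Fix an entropy gap $\gamma>0$. Let $\mathcal Q_\gamma$ contain the densities $q$ on $\mathcal X$ with
$$H(u)-H(q)=D_{\rm KL}(q\|u)\le\gamma .$$
The DD risk of [1] is $r_{\rm dd}(f;\gamma)=\sup_{q\in\mathcal Q_\gamma}q(\mathcal E)$. When $u(\mathcal E)=\varepsilon$, it satisfies
$$\min\Big\{1,\frac{\gamma}{\log(1/\varepsilon)}\Big\}\le r_{\rm dd}(f;\gamma)\le\frac{\gamma+\log2}{\log(1/\varepsilon)}. \tag{1}$$
The upper bound is from [1]. For the lower bound, note that the mixture $(1-w)u+w\,u(\cdot\mid\mathcal E)$ has entropy gap at most $w\log(1/\varepsilon)$.

Let $\mathcal L_\gamma$ be the set of log-concave densities in $\mathcal Q_\gamma$. We define the *log-concave diverse risk* as
$$r_{\rm lc}(f;\gamma)=\sup_{q\in\mathcal L_\gamma}r_{\rm exp}(f;q).$$
Following [1], we judge a training distribution $p$ by the worst classifier that reaches a given accuracy on it:
$$R_p(\varepsilon)=\sup\{q(\mathcal E):\ q\in\mathcal L_\gamma,\ p(\mathcal E)\le\varepsilon\},\qquad R^*(\varepsilon)=\inf_pR_p(\varepsilon).$$
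The infimum is over all probability measures on $\mathcal X$.

Throughout, $\theta=\theta(\gamma)$ is the unique solution in $(0,1)$ of
$$\frac1\theta-1+\log\theta=\gamma .$$
It behaves like $1-\sqrt{2\gamma}$ for small gaps and like $1/\gamma$ for large ones.

## 3 Uniform training gives a power law

This section bounds the risk of a classifier trained on $u$. We then describe how the rate changes as the accuracy improves.

### 3.1 The gap between expected and log-concave diverse risk

Choose any $x_0\in\mathcal X$ and define
$$\rho(x)=\min\{r\ge0:\ x\in x_0+r(\mathcal X-x_0)\},\qquad q_t(x)\propto e^{-t\rho(x)}\quad(x\in\mathcal X). \tag{2}$$
The function $\rho$ is convex and $u(\rho\le r)=r^d$. Hence $q_t$ is log-concave, and its entropy gap depends only on $t$ and $d$. This gap has derivative $t\operatorname{Var}_{q_t}(\rho)$ and increases from $0$ to $\infty$. Let $t_d$ be the value at which it equals $\gamma$, and put
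$$B_d(\varepsilon)=q_{t_d}(\rho\le\varepsilon^{1/d})=\frac{\int_0^{\varepsilon^{1/d}}r^{d-1}e^{-t_dr}\,dr}{\int_0^1r^{d-1}e^{-t_dr}\,dr}.$$

**Theorem 3.1.** *For every convex body, every $\gamma>0$ and every $\varepsilon\in(0,1]$,*
$$B_d(\varepsilon)\le R_u(\varepsilon)\le e\cdot\min\{B_d(\varepsilon),\ \varepsilon^\theta\}.$$
*Moreover, $B_d(\varepsilon)\to\varepsilon^\theta$ as $d\to\infty$. In particular, every classifier satisfies*
$$r_{\rm lc}(f;\gamma)\le e\cdot r_{\rm exp}(f;u)^\theta. \tag{3}$$

The proof is in Appendix B. To be large on a small set, a log-concave density must also be elevated on every set that interpolates between it and the bulk. These sets are large by the Brunn–Minkowski inequality, so the elevation costs entropy. The cost is lowest when they are scaled copies of the domain, as in (2).

The limit of $B_d$ shows that the exponent in (3) is optimal. The constant $e$ is also the best absolute constant. Indeed, the uniform distribution on a convex set of measure $\varepsilon=e^{-\gamma}$ gives $R_u(\varepsilon)=1$, while $\varepsilon^\theta\to1/e$ as $\gamma\to\infty$.

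The table gives the approximate uniform error that guarantees a test error of 1%. The DD column uses the exact relation derived in [1], and the last column uses (3).

| $\gamma$ | $\theta$ | DD risk | Log-concave diverse risk |
|---|---|---|---|
| 0.25 | 0.53 | $5\cdot10^{-14}$ | $2.6\cdot10^{-5}$ |
| 1 | 0.32 | $10^{-46}$ | $2\cdot10^{-8}$ |
| 2 | 0.22 | $5\cdot10^{-90}$ | $10^{-11}$ |

### 3.2 The exponent at every accuracy

To compare training distributions, we consider the regime
$$\gamma\text{ fixed},\qquad d\to\infty,\qquad\varepsilon=\varepsilon_d\to0,\qquad\varepsilon^{-1/d}\to k\in[1,\infty]. \tag{4}$$
We call $k$ the *resolution*: the error set has roughly the volume of the domain shrunk by a factor of $k$. The case $k=1$ covers all accuracies with $\log(1/\varepsilon)=o(d)$.

**Corollary 3.2.** *In regime (4), on any sequence of convex bodies,*
$$R_u(\varepsilon)=\varepsilon^{\Theta(k)+o(1)},\qquad\Theta(k)=1-(1-\theta)\frac{1-1/k}{\log k},$$
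*where $\Theta(1)=\theta$ and $\Theta(\infty)=1$.*

## 4 When uniform is optimal

The worst case in Theorem 3.1 uses an error set of a special shape. A learner could try to defend against it by oversampling the places where such sets can lie. We next determine when this helps.

### 4.1 Moderate accuracy: uniform is optimal up to a constant

**Theorem 4.1.** *Let $\mathcal X=[0,1]^d$, $\varepsilon\in(0,1]$ and $L=\log(16/\varepsilon)$. If $d\ge16L$, then*
$$R^*(\varepsilon)\ge\frac\theta2\Big(\frac{\varepsilon}{16}\Big)^{\theta}\exp\Big(-9\sqrt{L^3/d}\Big).$$

For $d\ge16L^3$, no training distribution therefore improves on the uniform one by more than a factor depending on $\gamma$. The proof, in Appendix C, applies the construction (2) to many subsets of coordinates with small overlaps. This produces about $1/\varepsilon$ disjoint error sets, and every training distribution must neglect one of them.

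### 4.2 High accuracy: uniform is optimal on the cube only when it tiles

For a non-integer $k>1$, define
$$\phi(x)=-\operatorname{sign}(\sin\pi k)\cos\big(2\pi k(x-\tfrac12)\big),\qquad\mu=\frac{|\sin\pi k|}{\pi k}.$$
The function $\phi$ integrates to zero on every interval of length $1/k$, but $\int_0^1\phi=-\mu<0$. On the cube, we rebalance the uniform distribution towards the region where $\phi$ is unusually large:
$$T=\Big\{x\in[0,1]^d:\ \sum_{i=1}^d\phi(x_i)\ge-\frac{\mu d}2\Big\},\qquad p_k=\frac12u+\frac12u(\cdot\mid T). \tag{5}$$

**Theorem 4.2.** *Consider regime (4).*

1. *On the Euclidean ball, $R^*(\varepsilon)=\varepsilon^{\Theta(k)+o(1)}$ for every $k\in[1,\infty]$.*
2. *On the cube, $R^*(\varepsilon)=\varepsilon^{\Theta(k)+o(1)}$ if $k$ is an integer or $k=\infty$.*
3. *On the cube, for every other $k$ there is $c=c(k,\gamma)>0$ such that $R_{p_k}(\varepsilon)\le\varepsilon^{\Theta(k)+c}$ for all large $d$.*

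The proof is in Appendix D. For intuition, take $k=3/2$. Every subinterval of $[0,1]$ of length $2/3$ contains the middle third. A typical point of any subcube of side $2/3$ thus has half of its coordinates in the middle third, whereas a typical point of the full cube has only a third of them there. All these subcubes essentially lie in one exponentially small region, which is cheap to oversample.

The main work is to show that the adversary cannot escape by changing shape. We prove that any convex set that comes close to equality in the relevant Brunn–Minkowski inequality is trapped in the same way.

Like the uniform distribution, $p_k$ does not require knowledge of $\gamma$. It does depend on the accuracy that the learner expects to reach.

### 4.3 Finite samples

The exponent $\theta$ also governs the worst-case learning rate.

**Corollary 4.3.** *Let $n\ge v\ge1$. On any convex body, a binary class of VC dimension $v$ that contains $f^*$ can be learned from $n$ uniform samples with*
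$$\mathbb E\,r_{\rm lc}(f;\gamma)\le e\,(Cv/n)^\theta,$$
*where $C$ is an absolute constant. Conversely, on the cube with $d\ge16\log^3(24n/v)$, there is a class of VC dimension $v$ such that, for every training distribution and every learner using $n$ samples, some target in the class has*
$$\mathbb E\,r_{\rm lc}(f;\gamma)\ge\frac{\theta}{76}\Big(\frac v{24n}\Big)^\theta.$$

The upper bound assumes the usual measurability conditions on the class. The proof is in Appendix C.

### 4.4 Pitfalls

Log-concavity cannot be weakened to unimodality. When $\mathcal E$ is convex, the mixture used for (1) is unimodal, and it has only two log-concave components.

Mixtures do obey a power law if none of their components is too rare. Suppose that $q=\sum_{j=1}^Mw_jq_j\in\mathcal Q_\gamma$, with each $q_j$ log-concave and each $w_j\ge w$. Since $H(q)\le\sum_jw_jH(q_j)+\log M$, every component has entropy gap at most $(\gamma+\log M)/w$. The bound (3) then applies with this gap.

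Finally, the advantage of $p_k$ appears at exponentially small error, and our constant $c$ is small. It marks a limit of the optimality of uniform training, and we make no empirical claim for it.

## 5 Conclusion

For log-concave test distributions, high entropy gives a dimension-free power law with an explicit, sharp exponent. Uniform training attains the optimal exponent on the ball at every resolution, and on the cube exactly at integer or infinite resolution.

Two questions remain open. We have not determined the optimal exponent on the cube at non-integer resolutions. We also do not know whether uniform training attains the optimal exponent at $k=1$ on every sequence of convex bodies.

## A Related work

**Robustness and transfer.** The entropy constraint and the criterion for comparing training distributions are due to [1]. Power laws are familiar in robust learning when a divergence of order greater than one is assumed to be bounded [6, 7]. They are also built into the definition of transfer exponents [8]. We bound only the KL divergence and derive the exponent from the shape of the test distribution. Kalavasis et al. [9] obtain transfer inequalities from log-concavity for low-degree polynomials, whereas our error sets are arbitrary.

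**Information content of log-concave densities.** Bobkov and Madiman [2] showed that $\log q$ concentrates under a log-concave $q$, and Fradelizi et al. [3] found the optimal form of this result. It implies
$$R_u(\varepsilon)\le e^{\gamma+s}\varepsilon+e^{-s^2/(2d)}\qquad(s>0),$$
which becomes vacuous for fixed $\varepsilon$ as $d$ grows. Theorem 3.1 uses the entropy gap to control the fluctuations of $\log q$ as well as its mean.

Paouris and Valettas [4] prove dimension-free one-sided deviation bounds for convex functions under log-concave measures. Applying these to $-\log q$ is a route to a power law with an unoptimized exponent. What Theorem 3.1 adds is the exact exponent and the full profile $B_d$. For densities that are log-concave relative to a Gaussian, [5] shows that Rényi divergences of all finite orders are comparable. The uniform reference behaves differently: for $q_{(1-\theta)d}$, only the orders below $1/(1-\theta)$ stay bounded as $d$ grows. These works do not optimize over the training distribution.

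**Comparison arguments.** Lemma B.1 combines two classical devices. The first is the crossing criterion of Karlin and Novikoff [10]; see [11] for related arguments on entropies of log-concave densities. The second passes from hinge functions to tails at the cost of a factor of $e$. It goes back to Kemperman and Pinelis; see [12].

**Stability and tilings.** Lemma D.1 starts from Knothe's proof of the Brunn–Minkowski inequality [13]. Deriving stability from the slack in a transport proof is a known idea [14, 15]. Our application must tolerate a loss of $e^{\eta d}$ in the inequality and still control all but an exponentially small fraction of the set, for which we add a martingale argument. Using a periodic function to obstruct a tiling is a classical trick associated with de Bruijn [16]. Integer ratios are also special for amplitude-limited channels with uniform noise [17].

## B Proof of Theorem 3.1 and Corollary 3.2

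In all proofs, we write $a=1-\theta$ and call $g=q/u$ the *relative density* of $q$. We use the Brunn–Minkowski inequality in the form
$$\operatorname{vol}((1-s)A+sA')^{1/d}\ge(1-s)\operatorname{vol}(A)^{1/d}+s\operatorname{vol}(A')^{1/d}$$
for nonempty convex sets and $s\in[0,1]$.

### B.1 Two one-dimensional lemmas

**Lemma B.1.** *Let $P$ have a positive log-concave density on an open interval $I$. Let $P_b=G^*P$ be a probability measure with $G^*(x)\propto e^{bx}$ and $b>0$. Let $\nu=GP$ be a probability measure with $G$ log-concave and $D_{\rm KL}(\nu\|P)\le D_{\rm KL}(P_b\|P)$. Then $\nu[x,\infty)\le e\,P_b[x,\infty)$ for every $x\in I$.*

*Proof.* Both $\nu$ and $P_b$ have log-concave densities, and hence finite means. By Gibbs' inequality,
$$\int\log G^*\,d\nu\le D_{\rm KL}(\nu\|P)\le\int\log G^*\,dP_b.$$
Since $\log G^*$ is affine and increasing, the mean of $\nu$ is at most that of $P_b$.

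Put $F(y)=\int(z-y)_+\,d(\nu-P_b)(z)$. Then $F(-\infty)\le0$, $F(+\infty)=0$ and $F'(\pm\infty)=0$. On $I$, the second derivative $F''$ has the sign of $G-G^*$, and outside $I$ it vanishes.

The set $J=\{G>G^*\}$ is an interval, by log-concavity. If it is empty, then $\nu=P_b$ and we are done. Otherwise, $F$ is concave on either side of $J$. It is therefore nonincreasing to the left of $J$ and nondecreasing to the right, so $F\le0$ on both sides. On $J$, it is convex with nonpositive limits at the endpoints. Thus $F\le0$ everywhere.

The tail $S(z)=P_b[z,\infty)$ is log-concave. With $h=-S'(x)/S(x)>0$, this gives $S(z)\le S(x)e^{-h(z-x)}$ for all real $z$. Taking $y=x-1/h$, we obtain
$$\nu[x,\infty)\le h\int(z-y)_+\,d\nu(z)\le h\int_y^\infty S(z)\,dz\le e\,S(x).\qquad\square$$

**Lemma B.2.**

1. *Let $V_d\ge0$ satisfy $\mathbb P(V_d\ge y)\le e^{-y}$ and converge in law to $\mathrm{Exp}(1)$. Let $b_d\to b\in(0,1)$. Tilt the underlying measure by $e^{b_dV_d}$. Then the tilted law of $V_d$ converges to the exponential law of rate $1-b$, and the KL divergence of the tilted measure from the original converges to $b/(1-b)+\log(1-b)$.*
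2. *In every dimension, $q_{ad}\in\mathcal L_\gamma$, and its relative density is at least $\theta e^{ad(1-\rho)}$.*
3. *We have $t_d/d\to a$.*

*Proof.* The tail bound makes $(1+V_d)e^{b_dV_d}$ uniformly integrable for large $d$, which gives part 1. The limiting divergence is strictly increasing in $b$ and equals $\gamma$ at $b=a$.

Under $u$, the variable $\xi=-d\log\rho$ is $\mathrm{Exp}(1)$. Set $V_d=d(1-\rho)=d(1-e^{-\xi/d})$. Since $V_d\le\xi$, we have $\mathbb Ee^{aV_d}\le1/\theta$. This gives the stated bound on $g=e^{aV_d}/\mathbb Ee^{aV_d}$.

Let $g^*=\theta e^{a\xi}$. As functions of $\xi$, the ratio $g/g^*$ is nonincreasing and $\log g$ is nondecreasing. Stochastic domination and then Gibbs' inequality yield
$$\mathbb E[g\log g]\le\mathbb E[g^*\log g]\le\mathbb E[g^*\log g^*]=\gamma.$$
This proves part 2 and shows that $t_d\ge ad$. For $b\in(a,1)$, part 1 shows that the gap of $q_{bd}$ eventually exceeds $\gamma$. Hence $t_d<bd$ eventually, which proves part 3. $\square$

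### B.2 Proof of Theorem 3.1

The lower bound is attained by $q_{t_d}$ and the set $\{\rho\le\varepsilon^{1/d}\}$.

For the upper bound, assume $\varepsilon<1$ and fix $q\in\mathcal L_\gamma$. Define the decreasing rearrangement
$$G(r)=\sup\{y\ge0:\ u(g\ge y)\ge r^d\},\qquad0<r<1.$$
If $U$ is uniform on $(0,1)$, then $G(U^{1/d})$ has the same law as $g$ under $u$. Further, every set with $u(\mathcal E)\le\varepsilon$ satisfies
$$q(\mathcal E)\le\mathbb E\big[G(U^{1/d})\,1\{U\le\varepsilon\}\big]. \tag{6}$$

The function $G$ is log-concave. Indeed, let $0<y_i<G(r_i)$ for $i=0,1$. By log-concavity of $g$,
$$\{g\ge y_0^{1-s}y_1^s\}\supseteq(1-s)\{g\ge y_0\}+s\{g\ge y_1\}.$$
Brunn–Minkowski then gives $G((1-s)r_0+sr_1)\ge y_0^{1-s}y_1^s$.

We apply Lemma B.1 twice. In both cases $D_{\rm KL}(\nu\|P)=D_{\rm KL}(q\|u)\le\gamma=D_{\rm KL}(P_b\|P)$.

- Let $P$ be the law of $-U^{1/d}$, whose density $d(-x)^{d-1}$ is log-concave on $(-1,0)$. Use the function $G(-x)$, the tilt $b=t_d$ and the threshold $-\varepsilon^{1/d}$. This bounds (6) by $eB_d(\varepsilon)$.
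- Let $P$ be the law of $-\log U$. The function $G(e^{-x/d})$ is log-concave, because $\log G$ is concave and nonincreasing and $e^{-x/d}$ is convex. Use $b=a$ and the threshold $\log(1/\varepsilon)$. This bounds (6) by $e\varepsilon^\theta$.

Finally, $B_d(\varepsilon)$ is the probability under $q_{t_d}$ that $d(1-\rho)\ge d(1-\varepsilon^{1/d})$. The threshold tends to $\log(1/\varepsilon)$, so Lemma B.2 gives $B_d(\varepsilon)\to\varepsilon^\theta$. $\square$

### B.3 Proof of Corollary 3.2

Let $r\in(0,1]$, and take $d$ large enough that $t_d<d$. We have $\mathbb E_ue^{t_d(1-\rho)}\ge1$, and $r-\rho\le\log(r/\rho)$ whenever $\rho\le r$. Therefore
$$B_d(r^d)\le e^{t_d(1-r)}\,\mathbb E_u\big[(r/\rho)^{t_d}1\{\rho\le r\}\big]=\frac d{d-t_d}\,r^de^{t_d(1-r)}.$$
Together with Theorem 3.1 and Lemma B.2, this gives
$$\theta\,r^de^{ad(1-r)}\le R_u(r^d)\le\frac{e\,d}{d-t_d}\,r^de^{t_d(1-r)}. \tag{7}$$
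Set $r=\varepsilon^{1/d}$, take logarithms, and use $t_d/d\to a$. $\square$

## C Proof of Theorem 4.1 and Corollary 4.3

Both results follow from a family of attacks with disjoint error sets.

**Lemma C.1.** *Let $N\ge1$ be an integer, $L=\log(8N)$ and $d\ge16L$. There are disjoint sets $\mathcal E_1,\dots,\mathcal E_N\subset[0,1]^d$ and densities $q^{(1)},\dots,q^{(N)}\in\mathcal L_\gamma$ such that*
$$q^{(j)}(\mathcal E_j)\ge\frac\theta2(8N)^{-\theta}\exp\Big(-9\sqrt{L^3/d}\Big).$$

*Proof.* Put $s=\lfloor\sqrt{d/L}\rfloor\ge4$, $m=\lfloor d/s\rfloor$ and $\ell=L(1+4/s)$. Then
$$m\ge\tfrac12\sqrt{dL}\ge2L\ge\ell,\qquad\ell(1-2/s)\ge L.$$
Fix $m$ disjoint groups of $s$ coordinates. Form a random set $S$ by choosing one coordinate uniformly and independently from each group. The box
$$A_S=\{x:\ x_i\le e^{-\ell/m}\text{ for all }i\in S\}$$
has volume $e^{-\ell}$. For an independent copy $S'$, the overlap $|S\cap S'|$ is $\mathrm{Binomial}(m,1/s)$. Using $e^y-1\le2y$ on $[0,1]$, we get
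$$\mathbb E\,\frac{u(A_S\cap A_{S'})}{u(A_S)}=e^{-\ell}\Big(1+\frac{e^{\ell/m}-1}s\Big)^m\le e^{-\ell(1-2/s)}\le\frac1{8N}.$$

Draw $2N$ independent boxes and remove from each its intersections with all the others. The expected fraction removed from a box is at most $1/4$. In some realization, at least $N$ boxes therefore retain half of their volume. Let $\mathcal E_1,\dots,\mathcal E_N$ be what remains of $N$ such boxes.

To the box $A_S$, associate the $m$-dimensional density $q_{am}$ with $x_0=0$ on the coordinates in $S$, times the uniform density on the others. By Lemma B.2, it belongs to $\mathcal L_\gamma$. On $A_S$, its relative density is at least
$$\theta\exp\big(am(1-e^{-\ell/m})\big)\ge\theta\exp\big(a\ell-\ell^2/(2m)\big).$$
Thus $q^{(j)}(\mathcal E_j)\ge\frac\theta2\exp(-\theta\ell-\ell^2/(2m))$. Since $s\ge\frac45\sqrt{d/L}$, we have $\theta\ell\le\theta L+5\sqrt{L^3/d}$. We also have $\ell^2/(2m)\le4\sqrt{L^3/d}$, and the claim follows. $\square$

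*Proof of Theorem 4.1.* Apply the lemma with $N=\lceil1/\varepsilon\rceil\le2/\varepsilon$. For any $p$, one of the disjoint sets has $p(\mathcal E_j)\le\varepsilon$. $\square$

*Proof of Corollary 4.3.* Hanneke [18] gives a realizable learner whose error is $O((v+\log(1/\delta))/n)$ with probability at least $1-\delta$. Its expected error is therefore at most $Cv/n$. The upper bound follows from (3) and Jensen's inequality.

For the lower bound, apply Lemma C.1 with $N=\lceil2n/v\rceil\le3n/v$. Divide each $\mathcal E_j$ into $v$ cells of equal $q^{(j)}$-mass. Let the class consist of the indicators of unions of cells from a single $\mathcal E_j$. A shattered set must lie in one $\mathcal E_j$ and have at most one point per cell, so the VC dimension is $v$.

For any $p$, some $j$ has $np(\mathcal E_j)\le v/2$. Label the cells of this set by independent fair coins. In expectation, at least half of them contain no training point, and the learner errs with probability $1/2$ at each point of such a cell. Some target thus has expected risk under $q^{(j)}$ at least
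$$\frac14q^{(j)}(\mathcal E_j)\ge\frac{\theta}{8e^{9/4}}\Big(\frac v{24n}\Big)^\theta\ge\frac\theta{76}\Big(\frac v{24n}\Big)^\theta.\qquad\square$$

## D Proof of Theorem 4.2

By Corollary 3.2, parts 1 and 2 require only lower bounds. We repeatedly use a splitting argument: if $p(A)\le M\varepsilon$ for a positive integer $M$, then dividing $A$ into $M$ pieces of equal volume gives a set $\mathcal E\subset A$ with
$$p(\mathcal E)\le\varepsilon,\qquad u(\mathcal E)=u(A)/M. \tag{8}$$
Taking $A=\mathcal X$ and $q=u$ shows that $R^*(\varepsilon)\ge\varepsilon/2$. This settles $k=\infty$ on every body, so we assume $k<\infty$ from now on.

### D.1 The ball

Let $\mathcal X$ be the unit ball, $\lambda=\varepsilon^{1/d}$ and $L=\log(1/\varepsilon)$. Then $\lambda$ is bounded away from zero, $L=O(d)$, and $d(1-\lambda)\ge\lambda L\to\infty$.

**A family of attacks.** For $z$ with $|z|^2=1-\lambda^2$, define
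$$A_s=\mathcal X\cap\big(sz+(1-s+s\lambda)\mathcal X\big),\qquad0\le s\le1.$$
The set $\{(x,s):x\in A_s\}$ is compact and convex, and $A_0=\mathcal X$. Hence $W(x)=\max\{s:x\in A_s\}$ is concave and $\{W\ge s\}=A_s$.

Every point $z+y$ with $|y|\le\lambda$ and $\langle z,y\rangle\le0$ lies in $A_1$, so $u(A_1)\ge\varepsilon/2$. Brunn–Minkowski and the definition of $A_s$ give
$$1-s+s\lambda2^{-1/d}\le u(A_s)^{1/d}\le1-s+s\lambda.$$
Substituting $s=y/(d(1-\lambda))$ shows that $V=d(1-\lambda)W$ satisfies $u(V\ge y)\le e^{-y}$ and $u(V\ge y)\to e^{-y}$.

Fix $b\in(0,a)$. By Lemma B.2, the density $q^{(z)}\propto e^{bV}$ belongs to $\mathcal L_\gamma$ for large $d$. Since $\mathbb E_ue^{bV}\le1/(1-b)$, its relative density on $A_1$ is at least $(1-b)e^{bd(1-\lambda)}$.

**The attacks are spread out.** Put $r^2=1-20\sqrt L/d$ and $D_z=A_1\cap\{|x|\ge r\}$. If $Y$ is uniform on $\lambda\mathcal X$, then
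$$\mathbb E(\lambda^2-|Y|^2)\le\frac2d,\qquad\mathbb E\langle z,Y\rangle^2\le\frac{1-\lambda^2}d\le\frac{2L}{d^2}.$$
For $L\ge1$, it follows that $\mathbb E\big|1-|z+Y|^2\big|\le5\sqrt L/d$. Markov's inequality gives $u(D_z)\ge\varepsilon/2-\varepsilon/4=\varepsilon/4$.

For large $d$ we have $r>\lambda$. If $x\in D_z$, then $|x-z|\le\lambda<r\le|x|$, so the angle between $x$ and $z$ is at most $\arcsin(\lambda/r)$. A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\sin^{d-1}\vartheta$. For $z$ uniform on its sphere and every fixed $x$, we obtain
$$\mathbb P_z(x\in D_z)\le(\lambda/r)^{d-1}=\varepsilon\,e^{O(\sqrt L)}.$$
By Fubini's theorem, every $p$ admits a $z$ with $p(D_z)\le\varepsilon e^{O(\sqrt L)}$. Applying (8) to $D_z$ yields
$$R^*(\varepsilon)\ge(1-b)\,\varepsilon\exp\big(bd(1-\lambda)-O(\sqrt L)\big).$$
Letting $d\to\infty$ and then $b\uparrow a$ proves part 1. $\square$

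### D.2 The cube at integer resolution

If $k=1$, then $\log(1/\varepsilon)=o(d)$, and Theorem 4.1 gives $R^*(\varepsilon)\ge\varepsilon^{\theta+o(1)}$.

If $k\ge2$, partition the cube into $k^d$ subcubes of side $1/k$. One of them has $p$-mass at most $k^{-d}$. Its closure is $\{\rho\le1/k\}$ for a suitable $x_0\in\mathcal X$. Apply (8) with $M=\lceil k^{-d}/\varepsilon\rceil=e^{o(d)}$. By Lemma B.2,
$$q_{ad}(\mathcal E)\ge\theta M^{-1}k^{-d}e^{ad(1-1/k)}=\varepsilon^{\Theta(k)+o(1)}.$$
This proves part 2. $\square$

### D.3 Near-extremal convex sets are trapped

Fix a non-integer $k>1$ and set $\lambda=1/k$. Let $\phi$, $\mu$ and $T$ be as in Section 4.2.

**Lemma D.1.** *There is $\eta=\eta(k)>0$ such that the following holds in every dimension. If $A,C\subset[0,1]^d$ are convex and*
$$\operatorname{vol}(C)\ge e^{-\eta d},\qquad\operatorname{vol}(A)\ge\lambda^de^{-\eta d},\qquad\operatorname{vol}(A+C)\le(1+\lambda)^de^{\eta d},$$
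*then $\operatorname{vol}(A\setminus T)\le3e^{-\eta d}\operatorname{vol}(A)$.*

*Proof.* We show that most coordinates of a uniform point of $A$ are, given the earlier ones, nearly uniform on an interval of length $\lambda$. The function $\phi$ has mean zero on every such interval.

**Constants.** For $\alpha,\beta>0$, define
$$\sigma(\alpha)=\log\frac{1+\alpha}{2\sqrt\alpha},\qquad\tau(\alpha,\beta)=\log\frac{\alpha+\lambda\beta}{(1+\lambda)\,\alpha^{1/(1+\lambda)}\beta^{\lambda/(1+\lambda)}}.$$
Both are nonnegative by the weighted AM–GM inequality. The first vanishes only at $\alpha=1$ and diverges as $\alpha\to0$ or $\alpha\to\infty$. The second behaves in the same way as a function of $\beta/\alpha$. With $\delta=\mu/12$, we therefore have
$$\kappa=\inf\{\sigma(\alpha)+\tau(\alpha,\beta):\ |1/\beta-1|>\delta\}>0.$$
Set $\eta=\min\{\kappa\delta/10,\ \delta^2/8\}$.

**The Knothe coupling.** We may replace $A$ and $C$ by their interiors. For a uniform point of $A$, let $h_i$ be the conditional density of coordinate $i$ given the earlier coordinates. It is log-concave, and it is positive and continuous on an open interval.

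Let $\xi$ be uniform on $(0,1)^d$. Define $Y_i$ successively as the $\xi_i$-quantile of $h_i(\cdot\mid Y_1,\dots,Y_{i-1})$. Then $Y$ is uniform on $A$. From the same $\xi$, construct a uniform point $X$ of $C$ in the same way. Put
$$\alpha_i=\frac{\partial X_i}{\partial\xi_i},\qquad\beta_i=\frac1\lambda\frac{\partial Y_i}{\partial\xi_i}=\frac1{\lambda h_i(Y_i)}.$$
Conditional densities multiply to the joint density, so pointwise
$$\prod_i\alpha_i=\operatorname{vol}(C)\ge e^{-\eta d},\qquad\prod_i\beta_i=\lambda^{-d}\operatorname{vol}(A)\ge e^{-\eta d}. \tag{9}$$

Suppose that a Borel map $Z$ takes values in a set $D$, and that each $Z_i$ depends only on $\xi_1,\dots,\xi_i$ and is increasing and $C^1$ in $\xi_i$. Changing variables in $\xi_d,\xi_{d-1},\dots,\xi_1$ in turn gives $\mathbb E\prod_i\partial Z_i/\partial\xi_i\le\operatorname{vol}(D)$. Applying this to $(\xi+X)/2$ and to $X+Y$ yields
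$$\mathbb E\prod_i\frac{1+\alpha_i}2\le1,\qquad\mathbb E\prod_i\frac{\alpha_i+\lambda\beta_i}{1+\lambda}\le e^{\eta d}.$$
Combining these with (9), we get
$$\mathbb E\,e^{\sum_i\sigma(\alpha_i)}\le e^{\eta d/2},\qquad\mathbb E\,e^{\sum_i\tau(\alpha_i,\beta_i)}\le e^{2\eta d}.$$
Call $i$ *bad* if $|\lambda h_i(Y_i)-1|>\delta$. By Markov's inequality, with probability at least $1-2e^{-\eta d}$ the two sums are at most $2\eta d$ and $3\eta d$, respectively. On this event,
$$\#\{i\text{ bad}\}\le5\eta d/\kappa\le\delta d/2. \tag{10}$$

**A single coordinate.** Condition on $\xi_1,\dots,\xi_{i-1}$, and let $\pi_i$ be the conditional probability that $i$ is bad. The set $\{h_i\ge(1-\delta)/\lambda\}$ is an interval. It contains a set of mass $1-\pi_i$ on which $h_i\le(1+\delta)/\lambda$. It therefore contains an interval $I$ of length $\lambda(1-\pi_i)/(1+\delta)$.

Choose an interval $J\supset I$ in $\mathbb R$ of length $\lambda$. The densities $h_i$ and $1_J/\lambda$ both dominate $(1-\delta)1_I/\lambda$, which has mass at least $1-2\delta-\pi_i$. Their $\ell_1$ distance is thus at most $4\delta+2\pi_i$. Since $|\phi|\le1$ and $\int_J\phi=0$, the variable
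$$M_i=\phi(Y_i)+2\cdot1\{i\text{ bad}\}\in[-1,3]$$
has conditional mean at least $-4\delta$.

**Summing over coordinates.** Each $M_i$ depends only on $\xi_1,\dots,\xi_i$. By the Azuma–Hoeffding inequality, $\sum_iM_i\ge-5\delta d$ with probability at least $1-e^{-\delta^2d/8}$. If (10) also holds, then
$$\sum_i\phi(Y_i)\ge-6\delta d=-\mu d/2,$$
which means that $Y\in T$. Hence $\mathbb P(Y\notin T)\le3e^{-\eta d}$. $\square$

### D.4 The cube at non-integer resolution

Keep $\lambda=1/k$ and $\eta$ from Lemma D.1, so that $\varepsilon=\lambda^de^{o(d)}$. Define $\Lambda(r)=\log r+a(1-r)$. This function is strictly increasing on $(0,1]$, and $\Lambda(\lambda)=-\Theta(k)\log k$. By (7), uniformly in $r\in(0,1]$,
$$R_u(r^d)\le\exp\big(d\Lambda(r)+o(d)\big). \tag{11}$$

Fix $q\in\mathcal L_\gamma$ with relative density $g$, and a set $\mathcal E$ with $p_k(\mathcal E)\le\varepsilon$. All error terms below are uniform in $q$ and $\mathcal E$.

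If the set $\{g\ge e^y\}$ has volume $r^d>0$, then $e^yr^d\le R_u(r^d)$. By (11),
$$r\le1-\frac y{ad}+o(1). \tag{12}$$
Put $\zeta=\lambda\eta/4$ and $w=ad(1-\lambda-\zeta)$, and consider the convex sets
$$A=\{g\ge e^w\},\qquad C=\{g\ge1/2\}.$$
We bound the mass of each of the three sets in the cover
$$\mathcal E\subset(\mathcal E\setminus A)\cup(\mathcal E\cap T)\cup(A\setminus T).$$

**Points of low density.** Since $u(\mathcal E)\le2\varepsilon$,
$$q(\mathcal E\setminus A)\le2\varepsilon e^w=\exp\big(d\Lambda(\lambda)-a\zeta d+o(d)\big).$$

**Oversampled points.** The set $T$ has positive volume, because $[0,1]$ contains a full period of $\phi$. Hoeffding's inequality gives $u(T)\le e^{-\mu^2d/8}$. By (5),
$$u(\mathcal E\cap T)\le2\varepsilon\,u(T)\le\lambda^de^{-\mu^2d/8+o(d)}.$$

**The remaining points.** We claim that $u(A\setminus T)\le3\lambda^de^{-\eta d/2}$ for large $d$. This is immediate if $\operatorname{vol}(A)<\lambda^de^{-\eta d}$, so assume otherwise. By (12),
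$$\operatorname{vol}(A)\le(\lambda+\zeta+o(1))^d\le\lambda^de^{\eta d/2}.$$
Since $q(C)\ge1/2$, Theorem 3.1 gives $\operatorname{vol}(C)\ge(2e)^{-1/\theta}$, which exceeds $e^{-\eta d}$ for large $d$. By log-concavity, $(A+C)/2\subset\{g\ge e^{w/2}/\sqrt2\}$. A second application of (12) gives
$$\operatorname{vol}(A+C)\le(1+\lambda+\zeta+o(1))^d\le(1+\lambda)^de^{\eta d}.$$
All hypotheses of Lemma D.1 hold, and the claim follows.

**Combining the bounds.** For some $c_0=c_0(k)>0$ and all large $d$, the second and third sets each have volume at most $(\lambda e^{-c_0})^d$. Applying (11) to them, we conclude that
$$q(\mathcal E)\le\exp\big(d\Lambda(\lambda)-c_1d+o(d)\big),\qquad c_1=\min\{a\zeta,\ \Lambda(\lambda)-\Lambda(\lambda e^{-c_0})\}>0.$$
Hence $R_{p_k}(\varepsilon)\le\varepsilon^{\Theta(k)+c}$ for all large $d$, with $c=c_1/(2\log k)$. This proves part 3. $\square$
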